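# A Single Convex Envelope for Any Family of Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex surrogates for cardinality and rank are usually derived one model and one domain at a time, and the user must choose between them. In this paper we show that, for Gaussian noise and Gaussian measurements, the choice can be built into a single convex function. We measure a regularizer at a signal by the mean squared distance from a Gaussian vector to its subdifferential. This cost bounds both the denoising error and the number of measurements that recover the signal. Given any countable family of closed convex regularizers with prior probabilities $\pi_i$, we prove that there is one convex regularizer whose cost at every signal is at most $(1+\varepsilon)\phi^2$ times that of member $i$, plus $2(1+1/\varepsilon)\log(1/\pi_i)$, for all $i$ at once. Here $\varepsilon>0$ is arbitrary and $\phi^2<2.62$. Neither coefficient can be reduced below 2. For norms with a common bound on their Euclidean distortion we obtain a corresponding comparison of recovery thresholds, attained by a convex envelope over a suitable domain. The results establish existence and do not provide an efficient algorithm.

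## 1. Introduction

A convex surrogate for a non-convex model is typically obtained in two steps. The model is intersected with a bounded domain, and the convex hull of the intersection is taken as a unit ball. For sparse vectors and the Euclidean ball this gives the $k$-support norm of [2]. The authors of [10] stressed that the outcome depends on the domain. They placed the $l_1$, $k$-support, nuclear and spectral $k$-support norms in one table of models and domains.

Such a table does not tell us which entry to use. The best entry depends on the unknown signal, as do the best $k$, the best basis and the best grouping of the variables. The candidates can be compared after solving one problem for each, as in model selection [4] and exponential weighting [13]. However, the result is in general no longer a convex regularization method.

The obvious ways of staying convex have known defects. It was shown in [16] that combinations of the usual norms cannot exploit sparsity and low rank together, see also [11]. The convex hull over the Euclidean ball can fail as well, since the $k$-support norm with $k\ge2$ does not recover 1-sparse vectors [22]. Positive results for particular atomic norms are given in [17, 18]. The best regularizer for a fixed model or data source is studied, under other criteria, in [12, 22].

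In this paper we ask whether one convex function can match an arbitrary family of convex functions at every signal. We make three main contributions.

Firstly, we prove a dimension-free inequality for the Gaussian measure of a Minkowski sum, in which one summand may have measure zero (theorem 3.1).

Secondly, we use it to answer the question for the Gaussian cost defined in section 2. Any family can be merged at the price of a constant factor and the logarithm of the inverse prior weight (theorem 4.1). The members need not be symmetric, decomposable or mutually incoherent, and both parts of the price are necessary.

Our final contribution concerns norms. Given $N$ norms on $\mathbb R^d$ lying between $\|\cdot\|_2$ and $L\|\cdot\|_2$, there is one norm whose Gaussian recovery threshold at every nonzero signal is at most three times the best of theirs, plus $O(\log N+\log\log(3Ld))$ (theorem 5.1). As an illustration we obtain one norm for matrices that have low rank on an unknown collection of disjoint blocks, which includes the data model of subspace clustering.

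All recovery statements concern a signal fixed before the measurements are drawn.

## 2. Convex Envelopes and the Cost of a Regularizer

We begin with the quantities by which regularizers will be compared. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, $\gamma$ is its law and $\|\cdot\|$ is the Euclidean norm. The indicator function of a set $K$ is denoted $\chi_K$. A *regularizer* is a proper, closed, convex function $f:\mathbb R^d\to(-\infty,\infty]$.

**Definition 2.1** *The **cost** of a convex set $K$, and of a regularizer $f$ at $x$, are*

$$D(K)=\mathbb E\,\mathrm{dist}(g,K)^2,\qquad D(f,x)=D(\partial f(x)),\tag{1}$$

*with $D(\emptyset)=\infty$. The **threshold** $\delta(f,x)$ is the cost of the polar of the descent cone, which is the cone generated by $\{h\mid f(x+h)\le f(x)\}$.*

The cost does not increase when $K$ is enlarged, and $D(-K)=D(K)$. By convexity we also have, for $0<s<1$,

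$$\mathrm{dist}(0,K)^2\le D(K),\qquad D(sK+(1-s)K')\le sD(K)+(1-s)D(K').\tag{2}$$

The relevance of definition 2.1 comes from the following known facts.

**Proposition 2.1** *Let $f$ be a regularizer.*

*(a) Noise removal; if $\hat x=\mathrm{prox}_{\sigma f}(x+\sigma g)$ with $\sigma>0$, then for every $z$,*

$$\mathbb E\|\hat x-x\|^2\le\|z-x\|^2+\sigma^2D(f,z).\tag{3}$$

*(b) Exact recovery; if $f(x)<\infty$ then $\delta(f,x)\le D(f,x)$. Let $A$ have independent standard Gaussian entries and at least $(\sqrt{\delta(f,x)}+s)^2+1$ rows, where $s>0$. With probability at least $1-e^{-s^2/2}$, $x$ is the unique minimizer of $f$ on $\{z\mid Az=Ax\}$.*

*Proof.* For $y\in\partial f(z)$, monotonicity of $\partial f$ gives $\langle\hat x-x,\hat x-z\rangle\le\sigma\langle g-y,\hat x-z\rangle$. Hence $\|\hat x-x\|^2\le\|z-x\|^2+\sigma^2\|g-y\|^2$, and (a) follows, cf. [5, 15]. In (b), the inequality holds because $\partial f(x)$ lies in the polar of the descent cone. The recovery statement is from [7]. ∎

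The threshold is the statistical dimension of the descent cone, and [1] shows that it marks the transition between failure and success. Similarly, [15] identifies $D(f,x)$ as the worst normalized denoising error over all noise levels.

The $k$-support norm can be seen as a first attempt at merging regularizers. Each coordinate subspace $V$ of dimension $k$ has $D(\chi_V,x)=k$ on $V$, and the norm joins these subspaces over the Euclidean ball. Its dual norm is the $l_2$-norm of the $k$ largest entries in magnitude. For $k\ge2$ its only subgradient at the basis vector $e_1$ is therefore $e_1$, and the threshold there is $d-\frac12$. We will see that such a loss is a property of the domain and is not forced by convexity.

## 3. A Gaussian Inequality for Convex Sets

From now on we fix $\varepsilon>0$ and write

$$\phi=\frac{1+\sqrt5}{2},\qquad a=(1+\varepsilon)\phi^2,\qquad b=2\Big(1+\frac1\varepsilon\Big).\tag{4}$$

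### 3.1. Two Preliminary Bounds

**Proposition 3.1** *For symmetric matrices $A\succ0$ and $0\preceq B\preceq I$, and $0<t<1$,*

$$\log\frac{\det((1-t)A+tB)}{\det A}\ \ge\ -t\,\mathrm{tr}(A-B)+\log(1-t)\,\mathrm{tr}(I-B).\tag{5}$$

*Proof.* The left side is concave in $B$ and the right side is affine. It suffices to consider the extreme points of $\{0\preceq B\preceq I\}$, which are the orthogonal projections. Choose a basis in which $B$ projects onto the first $r$ coordinates, and let the subscript $11$ denote the leading $r\times r$ block. The left side of (5) equals

$$(d-r)\log(1-t)+\log\det\big((1-t)I_r+t(A^{-1})_{11}\big).$$

By the Schur complement formula, $(A^{-1})_{11}\succeq(A_{11})^{-1}$. Every eigenvalue $s$ of $A_{11}$ satisfies

$$\log(1-t+t/s)\ge-t\log s\ge t(1-s).$$

The log-determinant is thus at least $t(r-\mathrm{tr}A_{11})\ge-t\,\mathrm{tr}(A-B)$. ∎

**Proposition 3.2** *Let $K$ be nonempty, closed and convex, let $\theta\in[0,1]$ and put $\lambda=2/(2-\theta)$. If $P$ is the projection onto $\lambda K$ and $v=g-P(g)$, then*

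$$(1-\theta)\,\mathbb E\|v\|^2+\theta\,\mathbb E\langle g,v\rangle\le D(K).\tag{6}$$

*Proof.* For $y\in K$, optimality of the projection gives $\lambda\langle y,v\rangle\le\langle g-v,v\rangle$. Hence

$$\|g-y\|^2\ge2\langle g-y,v\rangle-\|v\|^2\ge\theta\langle g,v\rangle+(1-\theta)\|v\|^2 .$$

Minimize over $y$ and take expectations. ∎

### 3.2. The Inequality

The next result says that a set of high cost gains a large factor in measure when it is combined with a set of low cost.

**Theorem 3.1** *There are $\alpha,\beta>0$, depending only on $\varepsilon$, such that for all closed convex $C,K\subseteq\mathbb R^d$ with $\gamma(C)>0$ and $K\neq\emptyset$,*

$$\gamma(\alpha C+\beta K)\ \ge\ \gamma(C)\,\exp\Big(\frac{D(C)-aD(K)}{b}\Big).\tag{7}$$

The proof follows the transport method of [8, 14, 21], and the case $K=\mathbb R^d$ is a consequence of Talagrand's inequality [21]. The Prékopa–Leindler inequality is of no help here, because subdifferentials usually have $\gamma(K)=0$. We instead interpolate between a transport map and a projection.

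*Proof.* We may assume that $C$ is compact. Intersecting $C$ with growing balls can only increase its cost, and the measures converge to $\gamma(C)$. Set

$$\rho=\frac{\varepsilon\phi}{\sqrt5},\quad t=\frac{\rho}{1+\rho},\quad\theta=1-\frac1{\sqrt5},\quad\lambda=\frac2{2-\theta},\quad\alpha=1-t,\quad\beta=t\lambda .$$

Let $S$ be the Brenier map from $\gamma$ to $\gamma$ conditioned on $C$. We use two published facts. By Caffarelli's contraction theorem [6], $S:\mathbb R^d\to C$ is the 1-Lipschitz gradient of a convex function. By the Jacobian equation [14], for almost every $y$ the matrix $A=\nabla S(y)$ is positive definite and

$$\gamma(C)\,e^{-\|y\|^2/2}=e^{-\|S(y)\|^2/2}\det A.\tag{8}$$

The projection $P$ onto $\lambda K$ is also the 1-Lipschitz gradient of a convex function. So $B=\nabla P(y)$ is symmetric with $0\preceq B\preceq I$ almost everywhere. Let $\Omega$ be a set of full measure on which all of this holds.

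The map $Z=(1-t)S+tP$ is Lipschitz and monotone, with values in $\alpha C+\beta K$. It is injective on $\Omega$. Indeed, if $Z(y)=Z(y')$ with $y\ne y'$, the nondecreasing function $s\mapsto\langle Z(y+s(y'-y)),y'-y\rangle$ is constant on $[0,1]$. This contradicts $\nabla Z(y)\succ0$.

The area formula and (8) now give, with all maps evaluated at $g$,

$$Q:=\frac{\gamma(\alpha C+\beta K)}{\gamma(C)}\ \ge\ \mathbb E\Big[e^{(\|S\|^2-\|Z\|^2)/2}\,\frac{\det((1-t)A+tB)}{\det A}\Big].$$

Applying (5) and then Jensen's inequality, we obtain

$$2\log Q\ge\mathbb E\big[\|S\|^2-\|Z\|^2-2t\,\mathrm{tr}(A-B)-2\log(1+\rho)\,\mathrm{tr}(I-B)\big].\tag{9}$$

Write $u=g-S(g)$ and $v=g-P(g)$. Then

$$\|S\|^2-\|Z\|^2=2t\langle g,v-u\rangle+\|u\|^2-\frac{\|u+\rho v\|^2}{(1+\rho)^2}.$$

Gaussian integration by parts, which is valid for Lipschitz maps, yields

$$\mathbb E\langle g,v-u\rangle=\mathbb E\,\mathrm{tr}(A-B),\qquad\mathbb E\langle g,v\rangle=\mathbb E\,\mathrm{tr}(I-B)\ge0 .$$

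The terms in $A-B$ cancel. Since $\log(1+\rho)\le\rho$, (9) becomes

$$2\log Q\ge\mathbb E\Big[\|u\|^2-\frac{\|u+\rho v\|^2}{(1+\rho)^2}\Big]-2\rho\,\mathbb E\langle g,v\rangle.\tag{10}$$

The positive numbers $1+\varepsilon$ and $2\rho-\varepsilon=\varepsilon/\sqrt5$ have sum at most $(1+\rho)^2$. The Cauchy–Schwarz inequality therefore gives

$$\frac{\|u+\rho v\|^2}{(1+\rho)^2}\le\frac{\|u\|^2}{1+\varepsilon}+\frac{\rho^2\|v\|^2}{2\rho-\varepsilon}.$$

Our parameters satisfy $\rho^2/(2\rho-\varepsilon)=\varepsilon\phi^2(1-\theta)$ and $2\rho=\varepsilon\phi^2\theta$. Also $\mathbb E\|u\|^2\ge D(C)$, because $S(g)\in C$. From (10) and (6) we conclude that

$$2\log Q\ge\frac{\varepsilon}{1+\varepsilon}D(C)-\varepsilon\phi^2D(K)=\frac2b\big(D(C)-aD(K)\big).\qquad∎$$

## 4. Merging Convex Regularizers

We can now state the main result. The family may be uncountable.

**Theorem 4.1** *Let $(f_\omega)$ be a family of regularizers on $\mathbb R^d$ and $\Pi$ a probability measure on its index set, such that $\omega\mapsto D(f_\omega,x)$ is measurable for each $x$. There is a regularizer $f$ such that, for every $x\in\mathbb R^d$,*

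$$D(f,x)\ \le\ R(x):=-b\log\int\exp\Big(-\frac abD(f_\omega,x)\Big)\,d\Pi(\omega).\tag{11}$$

*In particular, for a countable family with probabilities $\pi_i>0$,*

$$D(f,x)\ \le\ \inf_i\Big[a\,D(f_i,x)+b\log\frac1{\pi_i}\Big].\tag{12}$$

For example, suppose that each of $N\ge2$ regularizers has cost at most $s>0$ on its own model. Optimizing $\varepsilon$ gives one regularizer with cost at most $(\phi\sqrt s+\sqrt{2\log N})^2$ on the union of the models.

The theorem can also be read as a derandomization. If a random regularizer has cost at most $s$ at each signal of a model with probability at least $e^{-s}$, then a fixed regularizer has cost at most $(a+b)s$ on the whole model.

We prove (11) first on average over a finite set, then at each point of that set, and finally everywhere.

### 4.1. Finitely Many Signals

For a finite set $X\subset\mathbb R^d$ and $F:X\to\mathbb R$, define the cells

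$$C_F(x)=\{y\mid\langle y,x'-x\rangle\le F(x')-F(x)\ \ \forall x'\in X\},\qquad x\in X.\tag{13}$$

These are the subdifferentials that $F$ permits at the points of $X$. The cells cover $\mathbb R^d$, and the intersection of two of them lies in a hyperplane. Their Gaussian measures therefore sum to 1.

**Proposition 4.1** *Let $R$ be finite on $X$, and let $\mu$ be a strictly positive probability vector on $X$. There is an $F$ with*

$$\sum_x\mu(x)D(C_F(x))\le\sum_x\mu(x)R(x).\tag{14}$$

*Proof.* Choose $F$ with $\gamma(C_F(x))=\mu(x)$ for all $x$. Its existence is classical [3], and we recall the argument. The convex function

$$\Phi(F)=\mathbb E\max_x\big(\langle g,x\rangle-F(x)\big)+\sum_x\mu(x)F(x)$$

is unchanged by adding constants to $F$, and is at least $\sum_x\mu(x)(F(x)-\min F)$. It thus has a minimizer, at which the partial derivatives $\mu(x)-\gamma(C_F(x))$ vanish.

Fix $\omega$ and let $X_\omega=\{x\in X\mid\partial f_\omega(x)\ne\emptyset\}$. For $x\in X_\omega$, the set $\alpha C_F(x)+\beta\,\partial f_\omega(x)$ lies in the cell of $x$ for the function $\alpha F+\beta f_\omega$ on $X_\omega$. The measures of these sets sum to at most 1. Theorem 3.1 then gives

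$$\sum_{x\in X}\mu(x)\exp\Big(\frac{D(C_F(x))-aD(f_\omega,x)}b\Big)\le1,\tag{15}$$

where the terms outside $X_\omega$ are zero. The function $F$ does not depend on $\omega$, so we may integrate (15) against $\Pi$. This yields

$$\sum_x\mu(x)\exp\Big(\frac{D(C_F(x))-R(x)}b\Big)\le1,$$

and (14) follows from Jensen's inequality. ∎

**Proposition 4.2** *Let $R$ be finite on $X$ and let $\eta>0$. There is an $F$ with $D(C_F(x))\le R(x)+\eta$ for all $x\in X$.*

*Proof.* Consider the set

$$\mathcal U=\{r\in\mathbb R^X\mid\text{for some }F,\ \ r_x\ge D(C_F(x))\ \ \forall x\in X\}.$$

It is nonempty, closed upwards and contained in the nonnegative orthant. It is convex by (2), since $sC_F(x)+(1-s)C_G(x)\subseteq C_{sF+(1-s)G}(x)$.

It suffices to show that $(R(x))_{x\in X}$ lies in the closure of $\mathcal U$. If not, there are $\mu\in\mathbb R^X$ and $c\in\mathbb R$ with

$$\sum_x\mu(x)r_x\ge c>\sum_x\mu(x)R(x)\qquad\forall r\in\mathcal U.$$

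Upward closure forces $\mu\ge0$. Adding a small positive constant to every $\mu(x)$ preserves both inequalities. After normalization this contradicts proposition 4.1. ∎

### 4.2. All Signals

A family of sets $(K_x)$ is *cyclically monotone* if $\sum_j\langle y_j,x_{j+1}-x_j\rangle\le0$ for every finite cycle $x_1,\dots,x_l,x_{l+1}=x_1$ and all $y_j\in K_{x_j}$. The cells (13) have this property. By Rockafellar's theorem [19, Thm. 24.8], any such family satisfies $K_x\subseteq\partial f(x)$ for some regularizer $f$.

*Proof of theorem 4.1.* Let $T=\{x\mid R(x)<\infty\}$, which we may assume nonempty. For $x\in T$ let $\mathcal K_x$ be the collection of closed convex sets of cost at most $R(x)+1$. By (2), all of them meet the ball of radius $\sqrt{R(x)+1}$ about the origin.

Equip $\mathcal K_x$ with Painlevé–Kuratowski convergence, which is pointwise convergence of the distance functions [20, Ch. 4]. The cost is continuous along such sequences by dominated convergence. The selection theorem for set convergence then shows that $\mathcal K_x$ is a compact metrizable space. By Tychonoff's theorem, $\prod_{x\in T}\mathcal K_x$ is compact.

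For finite $X\subseteq T$ and $0<\eta\le1$, let $E_{X,\eta}$ consist of the families that are cyclically monotone on $X$ and satisfy $D(K_x)\le R(x)+\eta$ on $X$. This set is closed, since each point of a limit set is a limit of points of the approximating sets. It is nonempty by proposition 4.2, taking $K_x=\mathbb R^d$ outside $X$.

Any finite intersection of the sets $E_{X,\eta}$ contains another of them, so they have a common element. This family is cyclically monotone on $T$ and has $D(K_x)\le R(x)$. Rockafellar's theorem gives (11). Keeping one term of the integral gives (12). ∎

### 4.3. Bounds on the Constants

The coefficient $b$ tends to 2 as $\varepsilon\to\infty$, and $a$ tends to $\phi^2$ as $\varepsilon\to0$. The first limit is optimal and the second is optimal within a factor of 1.31.

**Proposition 4.3** *If (12) holds with constants $a,b\ge 0$ for all finite families in all dimensions, then $a\ge2$ and $b\ge2$.*

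*Proof.* Split $\mathbb R^{Nk}$ into orthogonal subspaces $V_1,\dots,V_N$ of dimension $k$. Take $f_i=\chi_{V_i}$ and $\pi_i=1/N$, and let $W$ be the union of the unit spheres of the $V_i$. By (12), $D(f,x)\le ak+b\log N$ on $W$.

By (2), $f$ has a uniformly bounded choice of subgradients on $W$, and so it is Lipschitz there. Let $x$ maximize $f$ on $W$, say with $x\in V_1$. Every $y\in\partial f(x)$ satisfies $\langle y,x'\rangle\le\langle y,x\rangle=:s$ for all $x'\in W$. Its components therefore obey $y_1=sx$ and $\|y_j\|\le s$. Consequently

$$ak+b\log N\ \ge\ \mathbb E\min_{s\ge0}\Big[\|g_1-sx\|^2+\sum_{j\ge2}(\|g_j\|-s)_+^2\Big].\tag{16}$$

Fix $N$ and let $k\to\infty$. The minimum divided by $k$ converges in probability to

$$1+\min_{s\ge0}\big[s^2+(N-1)(1-s)_+^2\big]=2-\frac1N .$$

Since $N$ is arbitrary, $a\ge2$.

Next take $k=1$, fix $0<c<1$ and let $N\to\infty$. The number of $j$ with $|g_j|\ge c\sqrt{2\log N}$ tends to infinity in probability. With probability tending to 1, the sum in (16) then exceeds $2\log N$ for all $s\le c^2\sqrt{2\log N}$. For larger $s$ the first term is at least $(2c^4-o(1))\log N$. Letting $c\to1$ gives $b\ge2$. ∎

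## 5. Norms and Convex Envelopes

In this section we return to the setting of [10]. We first show that the merged regularizer can be taken to be a convex envelope over a bounded domain.

**Proposition 5.1** *In theorem 4.1, assume that $f_\omega(sx)=|s|f_\omega(x)$ for all $s\ne0$, and that $R$ is finite everywhere. Let $\eta>0$.*

*(a) There is a norm $f$ with $\sqrt{D(f,x)}\le\sqrt{R(x)}+\eta$ for all $x$.*

*(b) Let $\mathcal B$ be its unit ball, and let the model $\Sigma$ be closed under scalar multiplication and span $\mathbb R^d$. The norm with unit ball $\overline{\mathrm{conv}}(\Sigma\cap\mathcal B)$ satisfies the same bound on $\Sigma$.*

*Proof.* We have $R(sx)=R(x)$ for $s\ne0$. Let $f_0$ be given by theorem 4.1. It has a subgradient everywhere and is hence finite. By (2) we may replace it with $\frac12(f_0(x)+f_0(-x))$, and so assume that it is even.

Let $h(x)=\lim_{s\to\infty}f_0(sx)/s$. Each set $\partial f_0(sx)$ contains a vector of length at most $\sqrt{R(x)}$. Thus $h(x)\le\sqrt{R(x)}\|x\|$, and $h$ is a seminorm.

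Suppose that $y_s\in\partial f_0(sx)$ converges to $y$ along a sequence $s\to\infty$. Dividing the inequality $f_0(sz)\ge f_0(sx)+s\langle y_s,z-x\rangle$ by $s$ shows that $y\in\partial h(x)$. It follows that

$$\mathrm{dist}(g,\partial h(x))\le\liminf_{s\to\infty}\mathrm{dist}(g,\partial f_0(sx)),$$

with $s$ running through the integers. Fatou's lemma gives $D(h,x)\le R(x)$, and $f=h+\eta\|\cdot\|$ proves (a).

The norm in (b) is at least $f$ everywhere and equals $f$ on $\Sigma$. At points of $\Sigma$ its subdifferential therefore contains that of $f$. ∎

Part (b) is the construction of the $k$-support norm with $\mathcal B$ in place of the Euclidean ball.

The cost of a norm changes when the norm is rescaled, while its threshold does not. Including a grid of scales in the family allows us to compare thresholds directly.

**Theorem 5.1** *Let $f_i$ be countably many norms on $\mathbb R^d$ with $\|x\|\le f_i(x)\le L\|x\|$, and let $\pi_i>0$ sum to 1. There is a norm $f$ such that, for all $x\ne0$ and all $i$,*

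$$\delta(f,x)\ \le\ D(f,x)\ \le\ 3\,\delta(f_i,x)+c\Big(\log\frac1{\pi_i}+\log\log(3Ld)\Big),\tag{17}$$

*where $c$ is an absolute constant.*

*Proof.* Take $\kappa=\varepsilon=0.01$. Let $\lambda_j=(1+\kappa)^j/L$ for $0\le j\le J$, where $J$ is the least index with $\lambda_J\ge d$.

Fix $i$ and $x\ne0$, and put $K=\partial f_i(x)$. The elements of $K$ have length between 1 and $L$. The polar of the descent cone is the cone generated by $K$ [19, Cor. 23.7.1]. Let $\lambda y$, with $y\in K$, be the projection of $g$ onto this cone, and let $r=\|g-\lambda y\|$. Then $\mathbb Er^2=\delta(f_i,x)$ and $\lambda\le\|g\|$. Let $y_0$ be the shortest element of $K$ and let $\xi=\langle g,y_0\rangle/\|y_0\|$. There are three cases.

*(i)* If $\lambda\le\lambda_0$, then $\mathrm{dist}(g,\lambda_0K)\le r+1$.

*(ii)* If $\lambda_{j-1}<\lambda\le\lambda_j$, then $\lambda y+(\lambda_j-\lambda)y_0\in\lambda_jK$. Since $\langle y,y_0\rangle\ge\|y_0\|^2$, we have $\lambda\|y_0\|\le r+|\xi|$. Hence $\mathrm{dist}(g,\lambda_jK)\le r+\kappa(r+|\xi|)$.

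*(iii)* If $\lambda>\lambda_J$, then $\|g\|>d$ and $\mathrm{dist}(g,\lambda_0K)\le\|g\|+1\le\|g\|^2/d+1$.

Together these give

$$\mathbb E\min_j\mathrm{dist}(g,\lambda_jK)\le(1+\kappa)\sqrt{\delta(f_i,x)}+3 .$$

Each distance is a 1-Lipschitz function of $g$. By Gaussian concentration, exchanging the minimum and the expectation costs at most $\sqrt{2\log(J+1)}$, and each variance is at most 1. Therefore

$$\min_j\sqrt{D(\lambda_jf_i,x)}\le(1+\kappa)\sqrt{\delta(f_i,x)}+4+\sqrt{2\log(J+1)}.\tag{18}$$

Apply proposition 5.1(a), with $\eta=1$, to the norms $\lambda_jf_i$ with probabilities $\pi_i/(J+1)$. We have $J+1=O(\log(3Ld))$ and $a(1+\kappa)^2<2.7$. Squaring the resulting bound and absorbing the cross term gives (17). ∎

The four norms tabulated in [10] all meet the hypothesis with $L=\sqrt d$, where $d$ is the ambient dimension. So do their compositions with orthogonal transformations.

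## 6. Consequences for Cardinality and Rank

### 6.1. Noise Removal

Combining (3) and (12), the single proximity operator $\hat x=\mathrm{prox}_{\sigma f}(x+\sigma g)$ satisfies

$$\mathbb E\|\hat x-x\|^2\le\inf_{i,z}\Big[\|z-x\|^2+\sigma^2\Big(aD(f_i,z)+b\log\frac1{\pi_i}\Big)\Big]\tag{19}$$

for all $x$ and all known noise levels $\sigma$, with $f$ independent of both. Bounds of this form are usually obtained by selecting or mixing estimators [4, 13]. Here they hold for one convex program, and the candidates may be arbitrary convex penalties or convex constraints.

### 6.2. Low Rank on Unknown Blocks

Cardinality and rank occur together when a matrix has low rank on blocks whose positions are unknown.

**Theorem 6.1** *There is a norm $f$ on $\mathbb R^{m\times n}$, depending only on $m$ and $n$, with the following property. Let $X$ vanish outside $p\ge 1$ disjoint, nonempty blocks $I_l\times J_l$ of sizes $m_l\times n_l$. Let it have rank at most $r_l\ge1$ on block $l$. Then, for an absolute constant $c$,*

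$$\delta(f,X)\le D(f,X)\le c\sum_{l=1}^p\Big[r_l(m_l+n_l)+m_l\log\frac{em}{m_l}+n_l\log\frac{en}{n_l}\Big].\tag{20}$$

*Proof.* For each list $\omega$ of disjoint blocks, put $\lambda_l=\sqrt{m_l}+\sqrt{n_l}$. Define $f_\omega(X)=\sum_l\lambda_l\|X_{I_l\times J_l}\|_*$ when $X$ vanishes outside the blocks, and $f_\omega(X)=\infty$ otherwise. The cost is additive over the blocks, and the remaining entries contribute nothing.

We bound the cost of one block by the standard calculation [7]. Let $U\Lambda V^T$ be its compact singular value decomposition. Its subgradients are $\lambda_lUV^T+W$, where $U^TW=0$, $WV=0$ and $W$ has operator norm at most $\lambda_l$. The directions not available to $W$ contribute at most

$$r_l(m_l+n_l)+r_l\lambda_l^2\le3r_l(m_l+n_l).$$

In the other directions we clip the singular values of a Gaussian matrix at $\lambda_l$. The largest of them exceeds $\lambda_l+s$ with probability at most $e^{-s^2/2}$ [9], so these directions contribute at most $2\min(m_l,n_l)$. In total, $D(f_\omega,X)\le4\sum_lr_l(m_l+n_l)$.

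Give $\omega$ the weight

$$2^{-p}\prod_{l=1}^p2^{-m_l-n_l}\binom m{m_l}^{-1}\binom n{n_l}^{-1}.$$

These weights sum to at most 1, so normalization only increases them. The list consisting of the whole matrix makes $R$ finite everywhere. Proposition 5.1(a) with $\varepsilon=\eta=1$ now gives (20). ∎

### 6.3. Subspace Clustering

Suppose that the $n$ columns of $X$ lie in $p$ unknown subspaces of $\mathbb R^m$, each of dimension at most $r\ge1$, and that the assignment of columns to subspaces is unknown. In (20) we take $m_l=m$ and use $\sum_ln_l\log(en/n_l)\le n\log(ep)$. This gives

$$\delta(f,X)=O\big(prm+nr+n\log p\big).\tag{21}$$

The three terms account for the subspaces, the coefficients and the labels. When $n\ge m$ and $pr\ge m$, such a matrix can have full row rank. The nuclear norm is then differentiable at $X$ and has threshold $mn-\frac12$.

Table 1 collects these results.

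| Family merged | Signal | Bound on the cost of one regularizer |
|---|---|---|
| $N$ convex functions | cost at most $s$ for some member | $(\phi\sqrt s+\sqrt{2\log N})^2$ |
| $N$ norms as in theorem 5.1 | nonzero, threshold at most $s$ for some member | $3s+O(\log N+\log\log(3Ld))$ |
| Block nuclear norms | rank $r$ on one unknown $k\times k$ block of an $n\times n$ matrix | $O(rk+k\log(en/k))$ |
| Block nuclear norms | columns in $p$ unknown subspaces of dimension $r$ | $O(prm+nr+n\log p)$ |

Table 1. Guarantees for merged regularizers. Each entry also bounds the Gaussian recovery threshold.

## 7. Conclusions

We have shown that, as measured by the Gaussian cost, a single convex regularizer can match any countable family of convex regularizers at every signal. It loses a constant factor and a term proportional to the description length of the best member, and neither loss can be avoided. For a family of norms, the merged regularizer can be taken to be a convex envelope of the model over a suitably chosen domain.

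Three limitations remain. Our construction uses a compactness argument and gives no efficient way of evaluating the regularizer or its proximity operator. We have not shown that one measurement matrix recovers all signals of a model simultaneously. Finally, the smallest possible factor in front of the cost has only been located between $2$ and $\phi^2$.
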